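# How to Schedule a Strategic Cascade in a Graph of Large Minimum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network choose, one at a time, between a product that most of them prefer and a minority product. Each also wants to match its neighbors. A scheduler who favors the minority product commits to an adaptive order of decisions. Martin, Schoenebeck and Wellman showed that with forward-looking agents the scheduler may obtain no adoption on a clique, yet full adoption on a specially built graph.

We show that full adoption is the general rule when degrees are large. Fix the preference parameters. Suppose the minimum degree is at least a suitable power of $\log n$, or at least a suitable constant if the ratio of maximum to minimum degree is bounded. Then some schedule makes every agent adopt with certainty, unless the graph contains an *enclave*: a nearly isolated, nearly complete multipartite community. If there are at most $k$ disjoint enclaves, $O(k)$ initial adopters suffice, and this order is optimal. The exception is needed: an isolated clique always prevents certain adoption, and so does any complete multipartite component when preferences are weak.

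## 1 Introduction

When people benefit from choosing as their neighbors do, early decisions can settle the fate of a product. A seller who cannot change prices or tastes may still control who decides when. Chierichetti, Kleinberg and Panconesi [3] showed that this is enough to win an expected constant fraction of any network, provided agents are *myopic* and respond only to decisions already made.

*Strategic* agents also anticipate the decisions still to come. They know that most of their neighbors dislike the seller's product, and the more neighbors they have, the more it costs to end up on the losing side. One might expect highly connected networks of such agents to be very hard to move. On which networks can the order of decisions overturn the preference of the majority? What protects a network from such manipulation?

We answer these questions for graphs of large minimum degree. Unless the graph contains one specific kind of community, the scheduler can make everybody adopt, even when every agent privately prefers the other product.

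### 1.1 Approach

We never compute an equilibrium. We isolate one threat whose effect does not depend on the rest of the game tree. Nesting this threat reduces scheduling to a combinatorial game against an adversary, who may refuse any proposed adoption but must then concede an adoption elsewhere.

On a clique, refusals and concessions cancel exactly. We show that, away from enclaves, they can be placed so that they do not cancel. The difficulty is that the last agent must be converted on every branch of this game, so refusals must never accumulate around anyone.

### 1.2 Results of Martin et al. for strategic agents

Martin, Schoenebeck and Wellman [9] introduced the strategic version of the model. They show that optimal adoption can be zero on cliques, so the guarantee of [3] fails. They also prove that no fixed order gives expected adoption above the fraction $p$ of agents who prefer the product.

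Their example of certain adoption is the cloud graph, made of three hubs and two groups of degree-two agents of tuned sizes. There the first agent adopts because the scheduler threatens to reorder the others. We take the idea of threatening through the order from that example.

### 1.3 Related work

Hajiaghayi et al. [7] study myopic scheduling with heterogeneous agents. Farrell and Saloner [4] observed that backward induction can coordinate sequential adopters, and our "push" move below is a form of their argument. Parakhonyak and Vikander [12] optimize the timing of sales when payoffs depend on total sales. Pan [11] designs fixed timings for complete-information coordination games with common interests. Giessler et al. [5] use adaptive orders to punish deviations in two-machine load balancing.

Morris [10] identified cohesive sets as the obstruction to myopic contagion. In our setting cohesion alone is no obstruction. We know of no earlier structural criterion for certain adoption by strategic agents on general graphs.

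## 2 Model

We use the model of [9]. A game consists of a simple graph $G=(V,E)$ on $n$ agents and parameters $0<p<1/2$ and $\pi>0$. Each agent has a private *type*, independently $Y$ with probability $p$ and $N$ otherwise. It makes one irrevocable choice, $Y$ or $N$. It receives $\pi$ for choosing its type, and $1$ for each neighbor whose final choice equals its own.

A *situation* records the choices made so far. The scheduler publishes and commits to a *schedule*, which names the next agent in each situation. Equivalently, a schedule is a decision tree, since distinct nodes of such a tree carry distinct situations. Agents see all earlier choices and play by backward induction, breaking ties toward their type.

A situation is *won* if some continuation of the schedule makes every undecided agent choose $Y$, whatever the types. A *seed* is an agent whose choice is fixed to $Y$ before play begins. If $v$ has $m_Y$ neighbors who chose $Y$ and $m_N$ who chose $N$, its *lead* is $m_Y-m_N$. Throughout,
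$$r=\lfloor\pi\rfloor+1 .$$

We write $nb(v)$ for the neighbors of $v$, and $nb[S]$ for $S$ together with its neighbors. Degrees are $d(v)$, with minimum $\delta$ and maximum $\Delta$. Let $\operatorname{vol}(S)=\sum_{v\in S}d(v)$, let $e(S,T)$ count the edges between disjoint sets, and let $\partial S=e(S,V\setminus S)$. Logarithms are to base 2.

Let $W$ be nonempty with $\partial W\le \operatorname{vol}(W)/2$. An *arc* of $W$ is an ordered pair of adjacent members. Let $\omega$ be the number of arcs and $h(v)=|nb(v)\cap W|$. Define a probability measure on $W$ by $\mu(v)=h(v)/\omega$. Since $\omega\ge\operatorname{vol}(W)/2\ge\delta|W|/2$,
$$|W|\le 2\omega/\delta\qquad\text{and}\qquad \mu(v)\le 2/\delta. \tag{1}$$

**Definition 2.1.** Let $0\le\epsilon\le1/4$. A nonempty set $W$ is an *$\epsilon$-enclave* if

1. $\partial W\le\epsilon\operatorname{vol}(W)$, and
2. for a uniform arc $(x,j)$ of $W$ and an independent $i\sim\mu$, agent $i$ is adjacent to $x$ or to $j$ with probability at least $1-\epsilon$.

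A graph is complete multipartite exactly when no vertex is nonadjacent to both ends of an edge. So the $0$-enclaves are the complete multipartite components, including cliques. Each end of a uniform arc has law $\mu$, so in any enclave
$$\Pr_{x,i\sim\mu}[x\text{ is adjacent to }i]\ge 1/4. \tag{2}$$

## 3 Roadmap of Results

Our main result is the following.

**Theorem 3.1.** *Fix $p$, $\pi$, $0<\epsilon\le 1/4$ and $\Lambda\ge1$. There are constants $c=c(\pi)$ and $\delta_0=\delta_0(p,\pi,\epsilon,\Lambda)$ with the following property. Let $G$ be any graph with $\delta\ge\delta_0$ such that*

$$\text{(a)}\ \ \delta\ge(\log n)^c\qquad\text{or}\qquad\text{(b)}\ \ \Delta\le\Lambda\delta .$$

*If $G$ has no $\epsilon$-enclave, then some schedule makes every agent choose $Y$, whatever the types. More generally, if $G$ has at most $k$ pairwise disjoint $\epsilon$-enclaves, the same holds after placing at most $rk$ seeds.*

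The rest of the paper is organized as follows.

- In Section 4 we reduce the theorem to a combinatorial game.
- In Section 5 we convert the nearly isolated parts of the graph. This proves case (a).
- In Section 6 we convert what remains. This proves case (b).
- In Section 7 we show in what sense enclaves are real obstructions, and we give families of graphs that have none.

The proofs of three technical lemmas are in the appendix.

## 4 Threats

### 4.1 An example

Let $p=0.1$ and $\pi=0.5$, and let $G$ be $K_{7,7}$ with a perfect matching deleted. Let $ij$ be a deleted edge, with $i$ on the left. Schedule $i$ first.

If $i$ chooses $Y$, schedule its neighbors, then the rest of the left side, then $j$. Each has a positive lead at its turn, and by backward induction all choose $Y$. Agent $i$ receives at least $6$.

If $i$ chooses $N$, schedule $j$. Should $j$ choose $Y$, schedule the left side and then the right side. Again all choose $Y$. So $j$ chooses $Y$ whenever that is its type, and $i$ expects at most $0.5+0.9\cdot6=5.9$.

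Hence everybody chooses $Y$. With the matching restored, no schedule achieves more than 10% expected adoption (Theorem 7.1).

### 4.2 The offer game

In the *offer game*, the scheduler has two kinds of move.

- **Push.** Pick an undecided agent with lead at least $r$. It becomes $Y$.
- **Offer.** Pick distinct, nonadjacent, undecided agents $i$ and $j$, where $i$ has at most $p\,d(i)/4$ neighbors who chose $N$ and $j$ has none. An adversary either sets $i$ to $Y$, or sets $i$ to $N$ and $j$ to $Y$.

The scheduler wins when no agent is undecided.

**Lemma 4.1.** *Let $\delta>2\pi/p$. Every situation from which the scheduler can win the offer game is won.*

*Proof.* We induct on the number of undecided agents. Write $u$ for the number of undecided neighbors of the agent under discussion.

Suppose a winning strategy begins by pushing $v$. Schedule $v$, and after $Y$ use the schedule given by induction. Agent $v$ gets at least $m_Y+u$ from $Y$ and at most $\pi+m_N+u$ from $N$. Since $m_Y-m_N\ge r>\pi$, it chooses $Y$.

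Suppose it begins with an offer $(i,j)$. Schedule $i$, and if $i$ chooses $N$, schedule $j$. In the two situations available to the adversary, use the schedules given by induction. If both choose $N$, continue arbitrarily.

A $Y$-type $j$ gets $\pi+d(j)$ from $Y$ and at most $d(j)$ from $N$, so it chooses $Y$. Thus if $i$ chooses $N$, all its undecided neighbors choose $Y$ with probability at least $p$. The advantage of $Y$ over $N$ for $i$ is therefore at least
$$(m_Y+u)-\big(\pi+m_N+(1-p)u\big)\ \ge\ p\,d(i)-2m_N-\pi\ \ge\ p\,d(i)/2-\pi>0. \qquad\square$$

The adversary's $N$ choices are never made in equilibrium. They only describe the branches that support the threats.

We group offers into *attempts*. An attempt is a pair of sets $(I,T)$ with $T\cap nb[I]=\emptyset$. To *run* it, make offers $(i,j)\in I\times T$ for as long as both sets have undecided members. This is allowed if no member of $T$ has an $N$-neighbor at the start and the members of $I$ obey the bound on $N$-neighbors. A run creates at most $|T|$ choices of $N$, all in $I$, and ends with $I$ or $T$ entirely decided.

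## 5 Converting Clusters

**Parameters.** In case (a), let $M=n^2$. In case (b), let $D$ be the least positive integer with
$$16r\Lambda^2e^{-\epsilon^2(D-1)/256}\le1/8,$$
and let $M=\Delta^{4D+8}$. With the constant $c_1=c_1(r)$ of Lemma 5.2 below, put
$$\ell=\lceil\log M\rceil+1,\quad \rho=\ell^{-c_1},\quad \tau=\rho/\ell^3,\quad \phi=\frac{\epsilon}{8\ell},\quad \eta=\frac{3\tau}{\phi},$$
$$L=4\ell^3,\quad m=\lceil \ell^4/\rho\rceil,\quad q=2m/\delta .$$

Take $c=4c_1+20$ and $\delta_0$ large. In both cases $\ell$ then exceeds any required constant, and $\delta\ge\ell^{2c_1+10}$. In particular,
$$3r\le L\le\tau\delta,\quad \tau\le p/4,\quad \tau<\eta<\min(\rho/4,\epsilon/8),$$
$$24q\le\tau,\quad 6qL\le\rho,\quad \rho\delta/(2L)\ge\ell^4 .$$

Call $Z\subseteq V$ *cohesive* if each $v\in Z$ has at most $3\tau d(v)$ neighbors outside $Z$. Our strategy will maintain the following invariant:
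$$\text{every agent $v$ has at most $\tau d(v)$ neighbors who chose $N$.} \tag{3}$$
Then the condition on $i$ in an offer always holds. Moreover, **when no push is available, the undecided agents form a cohesive set**, since each has $m_Y+m_N<2m_N+r\le3\tau d(v)$.

We use the Chernoff bound in this form: a sum $X$ of independent $[0,a]$-valued variables satisfies $\Pr[X\ge t]\le2^{-t/a}$ whenever $t\ge6\,\mathbb EX$.

### 5.1 Clusters and cores

A *cluster* is a nonempty set $C$ with $\operatorname{vol}(C)\le M$ and $\partial C\le\frac\epsilon2\operatorname{vol}(C)$, such that every $S\subseteq C$ satisfies
$$e(S,C\setminus S)\ge\phi\min\{\operatorname{vol}(S),\operatorname{vol}(C\setminus S)\}.$$
The first part of the next lemma is the usual argument for expander decompositions [8].

**Lemma 5.1.**
*(i) Every nonempty $S$ with $\operatorname{vol}(S)\le M$ and $\partial S\le\frac\epsilon4\operatorname{vol}(S)$ contains a cluster.*
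*(ii) If a cohesive set $Z$ meets a cluster $C$, then $\operatorname{vol}(C\setminus Z)\le\eta\operatorname{vol}(C)$.*

*Proof.* (i) Let
$$f(A)=\tfrac\epsilon4\operatorname{vol}(A)\Big(1+\tfrac1\ell\log\tfrac{M}{\operatorname{vol}(A)}\Big)\le\tfrac\epsilon2\operatorname{vol}(A).$$
Take a minimal nonempty $C\subseteq S$ with $\partial C\le f(C)$. If $A\subset C$ is nonempty and has at most half its volume, then
$$\partial C+2e(A,C\setminus A)=\partial A+\partial(C\setminus A)>f(A)+f(C\setminus A)\ge f(C)+\tfrac{\epsilon}{4\ell}\operatorname{vol}(A).$$
So $C$ is a cluster.

(ii) We have $\phi\min\{\operatorname{vol}(C\cap Z),\operatorname{vol}(C\setminus Z)\}\le3\tau\operatorname{vol}(C\cap Z)$. As $3\tau<\phi$, the minimum is the second term. $\square$

The *closure* of a set is obtained by repeatedly adding any agent with at least $L$ neighbors in it. The complement of a closure is cohesive.

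Choose a minimal family $\mathcal F$ of clusters such that the closure of its union contains every cluster. The *core* of $C\in\mathcal F$ is the set $W$ of its members outside the closure of the union of the other clusters in $\mathcal F$. Let $K$ be the union of the cores. Let $U$, the *remainder*, be the complement of the closure of $\bigcup\mathcal F$. These sets have three properties.

**(P1)** *The core $W$ of $C$ has $\operatorname{vol}(W)\ge(1-\eta)\operatorname{vol}(C)$ and $\partial W\le\epsilon\operatorname{vol}(W)$.* Minimality makes $W$ nonempty, so Lemma 5.1(ii) gives the first claim. The second follows from $\partial W\le\partial C+\operatorname{vol}(C\setminus W)$ and $\eta<\epsilon/8$.

**(P2)** *The cores are disjoint, and a member of one has fewer than $L$ neighbors in all the others together.* This is immediate from the definition.

**(P3)** *Each member of $U$ has fewer than $L$ neighbors outside $U$. Each $S\subseteq U$ with $\operatorname{vol}(S)\le M$ has $e(S,U\setminus S)\ge\frac\epsilon8\operatorname{vol}(S)$.* This follows from Lemma 5.1(i), because $U$ contains no cluster and $L\le\epsilon\delta/8$.

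In case (a), taking $S=U$ in (P3) shows that $U$ is empty.

### 5.2 Starting a cascade in a core

We need an attempt that produces many large leads however the adversary answers. It must also avoid a small set $F$ of agents harmed by attempts in other cores.

For a core $W$ and $F\subseteq W$, call $I\subseteq W$ *good for $F$* if there is a set $T\subseteq W\setminus(F\cup nb[I])$ with two properties.

- **(G1)** The members of $W\setminus F$ with at least $r$ neighbors in $T$ and none in $I$ have $\mu$-measure at least $\rho$.
- **(G2)** For every $J\subseteq I$ with $|J|\le|T|$, the members $y$ of $W\setminus F$ with $|nb(y)\cap(I\setminus J)|-|nb(y)\cap J|\ge r$ have $\mu$-measure at least $\rho$.

**Lemma 5.2.** *For a suitable $c_1=c_1(r)$, every core $W$ that is not an $\epsilon$-enclave has a random subset $I$ with the following properties. Agents belong to $I$ independently, each with probability at most $2/\delta$. For every fixed $F$ with $\mu(F)\le\rho$, the set $I$ is good for $F$ with probability at least $\rho$.*

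The proof is in Appendix A. In each core that is not an enclave, draw $m$ independent copies of this set. Let $R$ be the union of all the copies in all these cores. Agents lie in $R$ independently, each with probability at most $q$.

For every core $W$, let $F_W$ be the set of its members with a neighbor in $R\setminus W$. We want to avoid two kinds of bad event.

- $A_v$: agent $v$ has more than $L/4+\frac\tau4|nb(v)\cap K|$ neighbors in $R$.
- $A_W$: either $\mu(F_W)>\rho$, or $W$ is not an enclave and none of its $m$ sets is good for $F_W$.

**Lemma 5.3.** *Each of these events has probability at most $2^{-\ell^3}$.*

*Proof.* For $A_v$ this is the Chernoff bound, since $6q\le\tau/4$.

For $A_W$, note that $\mu(F_W)\le\sum_{i\in R\setminus W}\mu(nb(i)\cap W)$. By (P2) and (1), each term is at most $2L/\delta$, and the sum has mean at most $qL\le\rho/6$. So it exceeds $\rho$ with probability at most $2^{-\ell^4}$.

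The sets drawn in $W$ are independent of $F_W$. Given $F_W$ with $\mu(F_W)\le\rho$, they all fail with probability at most $(1-\rho)^m\le e^{-\ell^4}$. $\square$

**Lemma 5.4.** *Suppose no event $A_v$ or $A_W$ occurs. After placing at most $rk$ seeds, the scheduler can force the offer game into a situation where every agent outside $U$ is decided and every $N$ lies in $R$.*

*Proof.* At most $k$ cores are enclaves. In such a core, (2) and convexity show that $r$ independent samples from $\mu$ have a common neighborhood of expected measure at least $4^{-r}$. By (1), two samples coincide with probability at most $r^2/\delta$. So some $r$ distinct members have a common neighborhood of measure at least $2\rho$. Make them seeds.

In every other core $W$, take a drawn set $I$ that is good for $F_W$, with its set $T$, and run $(I,T)$. All choices of $N$ lie in $R$, so (3) holds. Members of $T$ have no $N$-neighbors, because they avoid $F_W\cup nb[I]$. So all the offers are allowed.

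In each core, the agents with lead at least $r$ now have measure at least $\rho$. In an enclave this holds because $\mu(F_W)\le\rho$. Elsewhere it follows from (G1) if the run exhausted $T$, and from (G2) if it exhausted $I$.

Push until no push is available, and let $Z$ be the cohesive set of undecided agents. In each $C\in\mathcal F$, the decided agents have volume at least
$$\rho\omega\ge\rho\operatorname{vol}(C)/4>\eta\operatorname{vol}(C).$$
By Lemma 5.1(ii), $Z$ misses $C$. In particular, all of $K$ is decided.

Suppose some $v\in Z$ has $s\ge L$ decided neighbors. Since also $s\ge|nb(v)\cap K|$, at most $s/4+\tau s/4\le s/3$ of them chose $N$. Its lead is then at least $s/3\ge r$, which is impossible. So the decided agents include the closure of $\bigcup\mathcal F$. $\square$

*Proof of Theorem 3.1(a).* There are at most $2n<2^{\ell^3}$ bad events, so some outcome of the sampling avoids them all. Since $U$ is empty, Lemmas 5.4 and 4.1 finish the proof. $\square$

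## 6 Converting the Remainder

In case (b), the remainder may be arbitrarily large compared with the degrees. We use a local random construction that converts each of its agents with constant probability. We then show that no cohesive set can avoid the converted agents.

Degrees in $G[U]$ lie between $\delta/2$ and $\Delta$. Let $P$ be the transition matrix of simple random walk on $G[U]$. Let $\nu_{w,t}$ be row $w$ of $P\big(\frac{\mathrm{Id}+P}{2}\big)^t$. Property (P3) makes this distribution spread out.

**Lemma 6.1.** *For all $w\in U$ and $t\ge0$,*
$$\sum_v\nu_{w,t}(v)^2\le \frac{4\Delta}M+\frac{4\Delta}{\delta^2}e^{-\epsilon^2t/256}.$$

The proof is in Appendix B.

**Random trees.** Put $z=(2r)^D$ and $\alpha=1/(100rz^2\Lambda^2)$. Independently of each other and of $R$, the agents $j\in U$ do the following.

1. Become *active* with probability $\alpha/\delta$.
2. Pick a depth uniformly from $\{1,\dots,D\}$.
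3. Map the complete $2r$-ary tree of that depth into $U$. The root goes to $j$, and each child goes to an independent uniform $G[U]$-neighbor of its parent's image.

Let $I_j$ be the set of images of the leaves, and let $R'$ be the union of the $I_j$ over active $j$. A tree has at most $z$ leaves and $2z$ nodes. Reversibility gives $\sum_jP^s(j,i)\le2\Lambda$ for all $s$ and $i$. Hence
$$\sum_j\Pr[j\text{ is active and }i\in I_j]\le 2\Lambda z\alpha/\delta. \tag{4}$$

Call $x\in U$ *lucky* if it has distinct active neighbors $j_1,\dots,j_r$ satisfying the conditions below. Here $\Sigma$ consists of $x$ and the images of their $r$ trees.

- **(L1)** All nodes of these trees have distinct images.
- **(L2)** None of their leaves lies in $nb[\{x,j_1,\dots,j_r\}]$.
- **(L3)** $nb[\Sigma]$ contains no member of $R$ and no leaf of any other active agent.

**Lemma 6.2.** *Every $x\in U$ is lucky with probability at least some $\beta=\beta(r,\epsilon,\Lambda)>0$.*

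This proof is also in Appendix B. Now fix $t=\lceil256\ell/\epsilon^2\rceil$ and write $\nu_w=\nu_{w,t}$. We add two kinds of bad event.

- $B_v$: agent $v$ has more than $\tau\delta/2$ neighbors in $R'$.
- $B'_w$, for $w\in U$: the lucky agents have $\nu_w$-measure less than $\beta/2$.

**Lemma 6.3.** *With positive probability, none of the events $A_v,A_W,B_v,B'_w$ occurs.*

*Proof.* The number of neighbors of $v$ in $R'$ is bounded by a sum of independent $[0,z]$-valued variables. By (4) this sum has mean at most $1$. So $\Pr[B_v]\le2^{-\tau\delta/(2z)}\le2^{-\ell^3}$.

Each random choice in either construction belongs to a single agent. The choices of $u$ affect luck only within distance $2D+2$ of $u$. That ball has at most $\Gamma=\Delta^{2D+3}$ members. Let $a_u$ be its $\nu_w$-measure. By Cauchy–Schwarz and Lemma 6.1,
$$\sum_ua_u^2\le\Gamma^2\sum_v\nu_w(v)^2\le 8\Gamma^2\Delta/M=8/\Delta .$$
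McDiarmid's inequality bounds the probability of falling $s$ below the mean by $\exp(-2s^2/\sum_u a_u^2)$. So $\Pr[B'_w]\le e^{-\beta^2\Delta/16}\le2^{-\ell^3}$.

The event $A_W$ depends only on $nb[W]$. This set has at most $2M$ members, and an agent lies in at most $\Delta+1$ such sets. Every other event depends only on a ball of radius $O(\ell)$ around the agent that indexes it. Since $\Delta\le M\le2^\ell$, each event shares variables with at most $2^{O(\ell^2)}$ others.

The Lovász Local Lemma [2] applies when the probability bound, times one more than this number, is at most $1/e$. That holds for large $\ell$. $\square$

*Proof of Theorem 3.1(b).* Fix an outcome with no bad event. The scheduler plays as follows.

1. Reach the situation of Lemma 5.4.
2. For each active $j$ in turn, run $(I_j,\{j\})$, provided $j\notin nb[I_j]$ and $j$ has no $N$-neighbor.
3. Push until no push is available.

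Every $N$ lies in $R\cup R'$. So $v$ has at most $L/4+\tau d(v)/4+\tau\delta/2\le\tau d(v)$ such neighbors, and (3) holds.

We claim that every lucky $x$ ends up decided. By (L3), any $N$ in $nb[\Sigma]$ comes from one of the attempts for $j_1,\dots,j_r$. So there are at most $r$ of them, and all are leaves. By (L2), all $r$ attempts are run.

Consider the tree of $j_a$. By (L1), none of its nodes is set to $N$ by another attempt. After its own attempt, therefore, either $j_a$ is $Y$ or all its leaves are $Y$. In the second case we work up the tree. An internal node whose $2r$ children are $Y$ has lead at least $2r-r=r$, so it is $Y$ after step 3.

Thus $j_1,\dots,j_r$ all end as $Y$. Agent $x$ has no $N$-neighbor, so its lead is at least $r$ and it is decided. This proves the claim.

The final set $Z\subseteq U$ of undecided agents is cohesive. Suppose $w\in Z$. A step of the walk from a member of $Z$ leaves $Z$ with probability at most $6\tau$. Hence
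$$\nu_w(U\setminus Z)\le6\tau(t+1)<\beta/2 .$$
All lucky agents lie in $U\setminus Z$, so $B'_w$ occurs, a contradiction. Thus $Z$ is empty, and Lemma 4.1 finishes the proof. $\square$

## 7 Miscellaneous Results

**Enclaves as obstructions.** The exception in Theorem 3.1 cannot be removed, and for weak preferences it must include every complete multipartite graph.

**Theorem 7.1.** *Let $W$ be a component of $G$ that contains no seed. Suppose $W$ is a clique, or $W$ is complete multipartite and $\pi<1-p$. Then under every schedule, the expected fraction of $W$ choosing $Y$ is at most $p$.*

*Proof.* In a clique, backward induction shows that a member's choice depends only on its type, its lead and the number of undecided members. So every schedule performs there as a fixed order does. The bound of $p$ for fixed orders [9, Section 7] applies.

In the multipartite case, the *balance* of a part is its number of $Y$ choices minus its number of $N$ choices. Call a situation *level* if all balances are zero. Call it *lost* if no balance is positive and one of the following holds:

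- at least two balances are negative; or
- exactly one is negative, and some member of $W$ outside that part is undecided.

We prove two statements by induction on the number of undecided agents. From a lost situation, all undecided members of $W$ choose $N$. From a level situation, each chooses $Y$ with probability at most $p$. Moves outside $W$ change nothing, so consider a mover in $W$ with $u$ undecided neighbors.

In a lost situation, choosing $N$ keeps it lost and pays at least $m_N+u$. If the mover's lead is negative, $Y$ pays at most $\pi+m_Y+u$, which is less. If its lead is zero, it is in the only negative part and $u\ge1$. Then $Y$ leads to a lost or level situation and pays at most $\pi+m_Y+pu$, which is again less.

In a level situation with $u=0$, all undecided members are in one part and follow their types. If $u\ge1$, choosing $N$ makes the situation lost, so an $N$-type mover strictly prefers it. Then all undecided members choose $N$ with probability at least $1-p$. $\square$

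In a disjoint union of $k$ equal cliques, every enclave contains more than half of some clique. So the largest number of disjoint enclaves is $k$. By Theorem 7.1, $k$ seeds are necessary, and the seed bound in Theorem 3.1 is optimal up to the factor $r$.

An approximate enclave need not prevent adoption, as large versions of the example in Section 4.1 show. For bounded degree ratio, however, it is close to an exact one.

**Theorem 7.2.** *For all $\Lambda\ge1$ and $0<\gamma<1/4$ there is an $\epsilon>0$ with the following property. If $\Delta\le\Lambda\delta$, any $\epsilon$-enclave $W$ can be made a complete multipartite component by changing at most $\gamma\operatorname{vol}(W)$ edges.*

*Proof.* By (2), some neighborhood has measure at least $1/4$. So $\omega\le4\Delta^2$ and
$$\operatorname{vol}(W)\le8\Delta^2. \tag{5}$$
Hence $|W|^2\le8\Lambda^2\operatorname{vol}(W)$.

At most $2\epsilon\Lambda|W|$ members have $h(v)<\delta/2$, and the others have $\mu(v)\ge1/(2\Lambda|W|)$. So at most $4\epsilon\Lambda|W|^3$ triples in $W$ span exactly one edge.

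The induced removal lemma [1] says that a graph on $w$ vertices with $o(w^3)$ such triples can be cleared of them by changing $o(w^2)$ edges. The result is complete multipartite, and it still has edges. Finally, delete the edges leaving $W$. $\square$

**Graphs without enclaves.** Enclaves are dense and small, so simple conditions exclude them.

**Corollary 7.3.** *Under the degree assumptions of Theorem 3.1, certain adoption without seeds is possible in each of these cases:*

1. *$G$ has no $K_{s,s}$ subgraph, where $\delta_0$ may also depend on $s$;*
2. *every nonempty $S$ with $\operatorname{vol}(S)\le8\Delta^2$ has $\partial S>\epsilon\operatorname{vol}(S)$.*

*Proof.* In an enclave, (2) and convexity show that $s$ samples from $\mu$ are all adjacent to $s$ further samples with probability at least $4^{-s^2}$. Two samples coincide with probability at most $4s^2/\delta$. So an enclave contains $K_{s,s}$ when $\delta$ is large. The second case follows from (5). $\square$

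The first case covers hypercubes, tori and all regular graphs without 4-cycles, once the degree exceeds a constant depending only on $p$ and $\pi$. On all these graphs adaptivity raises adoption from at most $p$ to $1$.

**Robustness.** Every preference used in Lemma 4.1 is strict, so the tie-breaking rule plays no role in Theorem 3.1. The same schedule also works if each agent has its own parameters $p_v\ge p$ and $0<\pi_v\le\pi$.

## 8 Conclusion

When degrees are large in the sense of Theorem 3.1, a scheduler with commitment power can force unanimous adoption on every network without an enclave. No randomness or global expansion of the network is needed. The number of agents who must be recruited directly is bounded in terms of the number of disjoint enclaves, whatever the size of the network.

Several questions remain. We do not know whether constant minimum degree suffices when degrees vary arbitrarily. For $\pi\ge1-p$, we have not determined which enclaves other than cliques prevent adoption. We prove that the schedule exists but do not give an efficient construction. Finally, our threats rely on commitment, and it is open whether a scheduler restricted to credible threats can do as well.

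## A Core Appendix

*Proof of Lemma 5.2.* Define
$$\sigma=\ell^{-4},\quad g(\lambda)=(\sigma^2\lambda)^{r+1},\quad \lambda_1=\sigma^2,\quad\lambda_2=g(\lambda_1)/16,$$
$$\theta=\lambda_2\,g(\lambda_2)/8,\quad \kappa=(\epsilon\theta^2/4)^{3r^2}.$$
For large $\ell$, each of these is at least a power of $1/\ell$ whose exponent depends only on $r$. Choose $c_1$ so that $\rho\le\kappa/\ell$.

Call an arc $(x,j)$ *light* if $h(x)h(j)\le\theta\omega$, and *heavy* otherwise.

**Case 1: at least $\omega/\ell$ arcs are light.** The positive values of $h$ fall into at most $\ell$ dyadic classes. So there are powers of two $a\le b$ such that at least $\sigma\omega$ light arcs run from
$$A=\{v:a/2<h(v)\le a\}\qquad\text{to}\qquad B=\{v:b/2<h(v)\le b\}.$$
Then $ab\le4\theta\omega$, $|A|\le2\omega/a$ and $|B|\le2\omega/b$. Also $\sigma\omega\le b|W|$, so (1) gives $b\ge\sigma\delta/2$.

*Claim.* Let $\mathcal A$ be a set of at least $\sigma\omega/2$ arcs from $A$ to $B$, and let $\lambda\in\{\lambda_1,\lambda_2\}$. Put each member of $A$ into $S$ independently with probability $\lambda/b$. Let $X(S)$ be the set of members of $B$ that receive at least $r$ arcs of $\mathcal A$ from $S$. Then with probability at least $g(\lambda)/4$,
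$$\mu(X(S))\ge g(\lambda)/2\qquad\text{and}\qquad|S|\le4\lambda\omega/(ab).$$

To prove the claim, note that the members of $B$ receiving fewer than $\sigma b/8$ arcs of $\mathcal A$ account for at most $\sigma\omega/4$ arcs. So the other members have measure at least $\sigma/4$.

For each of them, fix $s=\lceil\sigma b/8\rceil$ incoming arcs of $\mathcal A$. Here $r\le s\le b/2$. Exactly $r$ of these arcs start in $S$ with probability at least
$$\binom sr(\lambda/b)^r(1-s\lambda/b)\ge\tfrac12\big(\sigma\lambda/(8r)\big)^r .$$
Hence $\mathbb E\,\mu(X(S))\ge g(\lambda)$, and the first inequality holds with probability at least $g(\lambda)/2$.

The mean and variance of $|S|$ are at most $2\lambda\omega/(ab)$, a quantity that is at least $\lambda/(2\theta)$. By Chebyshev's inequality, the second inequality fails with probability at most $2\theta/\lambda\le g(\lambda)/4$. This proves the claim.

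Let $I$ be the random set of the claim for $\lambda_1$, with $\mathcal A$ all the arcs from $A$ to $B$. Its inclusion probability is $\sigma^2/b\le2/\delta$. With probability at least $g(\lambda_1)/4\ge\rho$ it satisfies both inequalities. We show that it is then good for $F$.

We have $|nb[I]\cap W|\le2a|I|\le8\sigma^2\omega/b$. Each agent is an end of at most $2b$ arcs from $A$ to $B$. So the number of these arcs with an end in $nb[I]\cup F$ is at most
$$16\sigma^2\omega+2\rho\omega\le\sigma\omega/2 .$$
Apply the claim with $\lambda_2$ to the remaining arcs. Take an outcome $S$ satisfying both inequalities, and let $T=S\setminus(nb[I]\cup F)$. Then (G1) holds, since $g(\lambda_2)/2\ge\rho$.

Now let $J\subseteq I$ with $|J|\le|T|$. The neighbors of $J$ in $B$ have measure at most
$$|T|\,ab/\omega\le4\lambda_2=g(\lambda_1)/4 .$$
Removing them and $F$ from $X(I)$ leaves measure at least $g(\lambda_1)/4-\rho\ge\rho$. This gives (G2).

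**Case 2: fewer than $\omega/\ell$ arcs are light.** The agents with more than half of their outgoing arcs light have measure at most $2/\ell$. Every other agent $i$ of positive measure has at least $h(i)/2$ neighbors of measure above $\theta/h(i)$. So $\mu(nb(i)\cap W)\ge\theta/2$.

Draw a uniform arc $(x,j)$ and an independent $i\sim\mu$. By (P1), $W$ meets the first condition of Definition 2.1, so it fails the second. Hence, with probability at least $\epsilon-3/\ell\ge\epsilon/2$, the arc is heavy, $i$ is adjacent to neither end, and $\mu(nb(i)\cap W)\ge\theta/2$.

A heavy arc has $\mu(x)\mu(j)\ge\theta/\omega$. So independent samples $x,y,j,i$ from $\mu$ satisfy
$$j\in nb(x),\qquad i\in nb(y),\qquad i\notin nb(x)\cup nb(j) \tag{6}$$
with probability at least $\epsilon\theta^2/4$. Note that (6) forces $i\ne j$.

Now sample $x,y,j_1,\dots,j_r,i_1,\dots,i_{3r}$ independently from $\mu$. For fixed $x,y$, let $\xi$ be the probability that a pair $(j,i)$ satisfies (6). Two applications of Jensen's inequality show that all $3r^2$ pairs $(j_a,i_b)$ satisfy it with probability at least $\xi^{3r^2}$. A third application, over $x$ and $y$, bounds the overall probability below by $\kappa$.

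Require also that the $4r$ agents $j_a,i_b$ are distinct, and that $x$, $y$ and the $j_a$ avoid $F$. This costs at most $32r^2/\delta+(r+2)\rho\le\kappa/2$.

Thus, with probability at least $\kappa/4$, the tuple $(i_b)$ admits a tuple $(j_a)$ for which the admissible pairs $(x,y)$ have measure at least $\kappa/4$. In that case take $I=\{i_1,\dots,i_{3r}\}$ and $T=\{j_1,\dots,j_r\}$. The admissible $x$ give (G1). The admissible $y$ are adjacent to all $3r$ members of $I$, which gives (G2).

Finally, let the random set $I$ contain each $v$ independently with probability $\mu(v)\le2/\delta$. It equals a given set $\{i_1,\dots,i_{3r}\}$ with probability at least $\frac14\prod_b\mu(i_b)$. So it is good for $F$ with probability at least $\kappa/(16\,(3r)!)\ge\rho$. $\square$

## B Remainder Appendix

*Proof of Lemma 6.1.* This is the spectral profile argument of [6]. Let $d_U$ denote degree in $G[U]$, and use the inner product $\langle f,g\rangle=\sum_vd_U(v)f(v)g(v)$. Put
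$$\mathcal E(f)=\langle f,(\mathrm{Id}-P)f\rangle=\sum_{uv\in E(G[U])}(f(u)-f(v))^2 .$$
Let $f_t=\nu_{w,t}/d_U$. Then $\|f_0\|^2\le4/\delta^2$ and $f_{t+1}=\frac{\mathrm{Id}+P}2f_t$. This operator has spectrum in $[0,1]$, so
$$\|f_{t+1}\|^2\le\|f_t\|^2-\mathcal E(f_t)/2 .$$

Let $g=\max(f_t-2/M,0)$. Its support has total $d_U$-degree at most $M/2$, hence volume at most $M$. By (P3), every subset of the support has conductance at least $\epsilon/8$ in $G[U]$. Cheeger's inequality for nonnegative functions then gives $\mathcal E(g)\ge\frac12(\epsilon/8)^2\|g\|^2$.

Also $\mathcal E(f_t)\ge\mathcal E(g)$ and $\|g\|^2\ge\|f_t\|^2-4/M$. Therefore
$$\|f_{t+1}\|^2-4/M\le(1-\epsilon^2/256)\big(\|f_t\|^2-4/M\big).$$
The lemma follows from $\sum_v\nu_{w,t}(v)^2\le\Delta\|f_t\|^2$. $\square$

*Proof of Lemma 6.2.* Fix distinct neighbors $j_1,\dots,j_r\in U$ of $x$, and condition on their being active. The set $S=nb[\{x,j_1,\dots,j_r\}]$ has at most $4r\Delta$ members. By Cauchy–Schwarz, Lemma 6.1 and the choice of $D$,
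$$\nu_{j_a,D-1}(S)^2\le16r\Delta^2/M+1/8\le1/4 .$$
This distribution is a mixture of the rows $P^s(j_a,\cdot)$ for $1\le s\le D$. So for some such $s$, an $s$-step walk from $j_a$ ends outside $S$ with probability at least $1/2$.

Applying Jensen's inequality level by level, a tree of that depth has all its leaves outside $S$ with probability at least $2^{-(2r)^s}\ge2^{-z}$. Thus (L2) holds with probability at least $(D2^z)^{-r}$. Condition (L1) fails with probability at most $8r^2z^2/\delta$. So both hold with probability at least $\frac12(D2^z)^{-r}$.

Condition further on such trees. Then $|\Sigma|\le3rz$ and $|nb[\Sigma]|\le6rz\Delta$. The choices of all other agents are unaffected by the conditioning, which gives three bounds.

- Another neighbor of $x$ is active with probability at most $\Lambda\alpha$.
- Another active agent has a leaf in $nb[\Sigma]$ with probability at most $12rz^2\Lambda^2\alpha$, by (4).
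- The set $R$ meets $nb[\Sigma]$ with probability at most $3rzLq$, by (P3).

These sum to at most $1/2$. If none of the three events occurs, then $x$ is lucky and its active neighbors are exactly $j_1,\dots,j_r$. Such outcomes are disjoint for different $r$-sets, and there are at least $(\delta/(2r))^r$ such sets. Hence $x$ is lucky with probability at least
$$\beta=\frac14\Big(\frac{\alpha}{2rD2^z}\Big)^r. \qquad\square$$
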